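# Geodesic PCA of Gaussians in the Wasserstein Space: Non-Gaussianity, Singularities, and Rays

Claude

*Autonomous unpublished manuscript*

## Abstract

Geodesic Principal Component Analysis summarizes a family of probability distributions by the Wasserstein geodesic that passes closest to them. For Gaussian data, it is computed inside the Bures-Wasserstein manifold. This restriction loses nothing in dimension one, and the question was left open in higher dimensions. In this work, we answer it negatively: for $d\ge2$ and almost every family of $n\ge3$ Gaussians on $\mathbb R^d$, no geodesic of nondegenerate Gaussians is a first principal component. For centered data of generic shape at distance $\delta$ from the standard Gaussian, the loss is exactly of order $\delta^4$. In this regime, every principal geodesic carries a fixed amount of singular mass, so the problem has no solution among absolutely continuous measures. The optimal transport formula for the Busemann function shows that geodesic rays can gain at most $O(\delta^5)$.

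## 1 INTRODUCTION

Principal Component Analysis (PCA) extends to curved spaces by replacing lines with geodesics (Huckemann et al., 2010). When the data are probability distributions, the natural geodesics are those of Optimal Transport (OT). On the real line, Geodesic PCA (GPCA) is a constrained PCA of quantile functions (Bigot et al., 2017). In higher dimensions, most methods change the problem, either by working in a tangent space (Wang et al., 2013; Xu et al., 2026) or by allowing generalized geodesics (Seguy and Cuturi, 2015).

Vesseron et al. (2026) recently proposed two algorithms for the exact problem. One optimizes over geodesics of Gaussians, and the other over geodesics of absolutely continuous measures. They asked whether the two problems have the same solution when the data are Gaussian, proved that they do for $d=1$, and left the case $d\ge2$ open. A positive answer is plausible, since geodesics between Gaussians and barycenters of Gaussians are Gaussian (McCann, 1997; Agueh and Carlier, 2011). It would justify reducing GPCA to a problem on means and covariance matrices.

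This question is related to the work of Bonet et al. (2026) on Busemann functions. They write the distance from a point of a geodesic to another measure as an OT problem involving the velocity of the geodesic, and identify the Busemann function with the part that is linear in this velocity. For GPCA, a similar linear part typically rewards a small rotation of the particles. A Gaussian geodesic cannot produce such a rotation, whereas a geodesic with fine structure can. Along rays, the Busemann function limits how large the rotation can be.

**Contributions.** We first derive an optimality condition for principal geodesics, valid for arbitrary data and without regularity assumptions. We deduce that the Gaussian restriction is almost never exact when $d\ge2$ and $n\ge3$. We then determine the order of the loss for concentrated data. For such data, we finally show that principal geodesics are neither absolutely continuous nor extendable to rays.

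## 2 GEODESIC PCA

In this section, we fix notation, state the problem, and recall the formula for the Busemann function. All proofs are in Appendix B.

### 2.1 Wasserstein Geodesics

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|X\|=(\mathbb E|X|^2)^{1/2}$ for a random vector $X$, and $[A,B]=AB-BA$. On the space $\mathcal P_2(\mathbb R^d)$ of probability measures with finite second moment, the Wasserstein distance is $\mathrm W_2(\alpha,\beta)=\min\|X-Y\|$ over $X\sim\alpha$, $Y\sim\beta$. A pair attaining the minimum is called *optimal*. Geodesics are the curves
$$\mu_t=\mathrm{Law}(X_t),\qquad X_t=X_0+tV,\qquad t\in[0,1],$$
where $(X_0,X_1)$ is optimal. The geodesic *extends to $[0,T]$* if $(X_0,X_T)$ is optimal. It is a *ray* if this holds for all $T\ge1$, which we denote by $T=\infty$.

Gaussians are always nondegenerate in this paper. The OT map from $\mathcal N(m,\Sigma)$ to $\mathcal N(m',\Sigma')$ is $x\mapsto m'+A(x-m)$, where $A$ is the positive definite solution of $A\Sigma A=\Sigma'$. We call $A$ the *OT matrix*. A geodesic is *Gaussian*, or *absolutely continuous*, if every $\mu_t$ is.

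### 2.2 Principal Geodesics

Given $\nu_1,\dots,\nu_n\in\mathcal P_2(\mathbb R^d)$ with $n\ge2$, a *principal geodesic* is a minimizer of
$$F(\mu)=\frac1n\sum_{i=1}^n\ \min_{t\in[0,1]}\mathrm W_2^2(\mu_t,\nu_i).\tag{1}$$
Let $J$ be the infimum of $F$. Let $J_{\rm G}$, $J_{\rm ac}$ and $J_T$ be its infima over geodesics that are respectively Gaussian, absolutely continuous, and extendable to $[0,T]$.

Minimizers $t_i$ in (1) are called *projection times*. Restricting a geodesic to $[\min t_i,\max t_i]$ and reparametrizing preserves its cost and each of these three properties. We then call it *trimmed*, and its projection times include $0$ and $1$. In particular, nothing is lost by considering segments only.

**Proposition 1.** *The infimum $J$ is attained, and $J_{\rm ac}=J$. If $\nu_i=\mathcal N(m_i,\Sigma_i)$ and $nJ_{\rm G}<\min_i\lambda_{\min}(\Sigma_i)$, then $J_{\rm G}$ is also attained.*

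### 2.3 Busemann Function

The Busemann function of a ray with speed $\kappa=\|V\|$ is $B^\mu(\nu)=\lim_{T\to\infty}\mathrm W_2(\mu_T,\nu)-\kappa T$. Bonet et al. (2026, Lemma 1 and Proposition 3) compute it from the identity
$$\frac{\mathrm W_2^2(\mu_T,\nu)-\kappa^2T^2}{2T}=\inf_{Y\sim\nu}\ \frac{\|Y-X_0\|^2}{2T}-\mathbb E\langle V,Y-X_0\rangle,\tag{2}$$
where $Y$ is coupled with the whole pair $(X_0,V)$. In the limit, $\kappa B^\mu(\nu)=\inf_{Y\sim\nu}-\mathbb E\langle V,Y-X_0\rangle$.

We use two related inequalities. First, we attach to $(X_0,V)$ variables $Y_i\sim\nu_i$ such that every $(X_{t_i},Y_i)$ is optimal, and define the *residuals* $r_i=Y_i-X_{t_i}$. Let $(X_0',X_1')$ be another optimal pair, with geodesic $\mu'$. Keeping the same $t_i$ and $Y_i$ gives
$$F(\mu')\le F(\mu)-\frac2n\sum_i\mathbb E\langle r_i,X'_{t_i}-X_{t_i}\rangle+\frac1n\sum_i\|X'_{t_i}-X_{t_i}\|^2.\tag{3}$$
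Second, if the geodesic extends to $[0,T]$, the left side of (2) vanishes at $\nu=\mu_0$. Hence
$$\mathbb E\langle V,Y-X_0\rangle\le\frac{\|Y-X_0\|^2}{2T}\qquad\text{for all }Y\sim\mu_0.\tag{4}$$
For $T=\infty$, this is the statement $B^\mu(\mu_0)=0$.

## 3 PRINCIPAL GEODESICS OF GAUSSIANS

We first give an optimality condition for arbitrary data, and then specialize it to Gaussians.

### 3.1 Optimality Condition

Let $\mathrm{sing}(\alpha)$ be the mass of the singular part of $\alpha$ with respect to the Lebesgue measure.

**Proposition 2.** *Let $\mu$ be a principal geodesic of $\nu_1,\dots,\nu_n\in\mathcal P_2(\mathbb R^d)$. There is a Borel set $\mathcal R$ with $\mu_0(\mathcal R^c)\le\mathrm{sing}(\mu_0)+\mathrm{sing}(\mu_1)$ such that, almost surely on $\{X_0\in\mathcal R\}$, $X_1$ is a function of $X_0$ and*
$$\mathbb E\Big[\sum_ir_i\,\Big|\,X_0\Big]=\mathbb E\Big[\sum_it_ir_i\,\Big|\,X_0\Big]=0.\tag{5}$$

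Along an absolutely continuous geodesic, the $Y_i$ are functions of $X_0$. Then (5) says that each particle follows the least-squares line through its own points $(t_i,Y_i)$. This condition is familiar from the relaxed regression problem in which $(X_0,X_1)$ may be any pair (Karimi et al., 2021). Proposition 2 shows that it survives when the pair must be optimal. The proof collapses a small ball of particles to a point, which leaves room to change their velocity in any direction.

### 3.2 Generic Gaussian Data

**Corollary 1.** *Let the data be Gaussian, and let $\mu$ be a Gaussian principal geodesic. Let $A$ be the OT matrix from $\mu_0$ to $\mu_1$, and $A_i$ the one from $\mu_{t_i}$ to $\nu_i$. Then*
$$\Big[A,\ \sum_it_i(1-t_i)A_i\Big]=0.\tag{6}$$

Note that (6) can be checked on the output of any Gaussian GPCA algorithm. It always holds when $d=1$, and for trimmed geodesics when $n=2$. In all other cases, it constrains the data. This gives our main result.

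**Proposition 3.** *Let $d\ge2$ and $n\ge3$. For all $(m_i,\Sigma_i)_{i\le n}$ outside a closed semialgebraic set of positive codimension, no Gaussian geodesic is a principal geodesic of the measures $\mathcal N(m_i,\Sigma_i)$. The same holds within the space of centered data.*

Combining Propositions 1 and 3 separates the optimal values.

**Corollary 2.** *For such data, if $nJ_{\rm G}<\min_i\lambda_{\min}(\Sigma_i)$, then $J=J_{\rm ac}<J_{\rm G}$.*

Thus the two problems of Vesseron et al. (2026) differ in every dimension $d\ge2$.

## 4 CONCENTRATED DATA

In this section, we measure the loss for data near $\mathcal N(0,I)$, and describe the geodesics that do better than Gaussian ones.

### 4.1 Setting

Fix symmetric matrices $S_1,\dots,S_n$ with sum zero, whose Euclidean PCA has a simple leading eigenvalue. Write $S_i=s_iS+E_i$, where $s_iS$ is the projection on the first principal axis and $\frac1n\sum_is_i^2=1$. We consider the data
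$$\nu_i=\mathcal N(0,\Sigma_i),\qquad|\Sigma_i^{1/2}-I-\delta S_i|\le\delta_0\delta,\qquad0<\delta\le\delta_0.\tag{7}$$
The positive constants $\delta_0,c,C,T_0$ below depend only on $(S_i)$. The relevant quantity is the commutator
$$K=\Big[\frac1n\sum_is_i^2E_i,\ S\Big].$$
Its first argument is the direction in which the data bend away from their principal axis. For $d\ge2$ and $n\ge3$, the families $(S_i)$ with $K\ne0$ form a dense open set (Appendix B.3.4).

### 4.2 Upper Bound

We apply (4) with $Y$ close to a rotated copy of $X_0$. This bounds the rotational part of the velocity by the distance from the geodesic to the Gaussians, and leads to the following estimate.

**Proposition 4.** *There are $\delta_0,C$ such that, for all data (7) and all $T\in[1,\infty]$,*
$$J_T\ge J_{\rm G}-C\delta^4\Big(\delta+\frac1T\Big).$$

Hence arbitrary geodesics gain at most $O(\delta^4)$ over Gaussian ones, and rays gain at most $O(\delta^5)$.

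### 4.3 Sharpness and Singularities

**Proposition 5.** *Assume $K\ne0$. There are $\delta_0,c,C$ such that, for all data (7):*

1. *$c\delta^4\le J_{\rm G}-J\le C\delta^4$;*
2. *every trimmed principal geodesic satisfies $\mathrm{sing}(\mu_0)+\mathrm{sing}(\mu_1)\ge c$.*

The lower bound in the first item places the particles on two interleaved families of hyperplanes that move in opposite directions. This is in the spirit of laminates in the calculus of variations (Müller, 1999). Note that the singular mass in the second item does not vanish as $\delta\to0$.

**Corollary 3.** *Assume $K\ne0$. There are $\delta_0,T_0$ such that, for all data (7), $J_{\rm ac}$ is not attained and no principal geodesic extends to $[0,T_0]$. In particular, no principal geodesic is a ray.*

**Example.** Let $d=2$, $n=3$ and
$$\Delta=\begin{pmatrix}1&0\\0&3\end{pmatrix},\qquad\Xi=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad(S_1,S_2,S_3)=(\Xi-\Delta,\ \Xi+\Delta,\ -2\Xi).$$
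The principal axes are $\Delta$ and $\Xi$, with variances $20/3$ and $4$. Thus $S=\sqrt{2/3}\,\Delta$ and $K=\sqrt{2/3}\,[\Xi,\Delta]\ne0$, so the results apply to $\nu_i=\mathcal N(0,(I+\delta S_i)^2)$ for small $\delta$.

Since $S\succ0$, Lemma 3 below shows that the best Gaussian geodesic, suitably oriented, has OT matrix $A\succeq I$. It is therefore a ray (Bonet et al., 2026, Corollary 3). The true principal geodesics contain measures with a singular part, and cannot be extended beyond a bounded multiple of their length.

## 5 CONCLUSION

We showed that, in dimension at least two, GPCA of three or more Gaussians is almost never solved by a Gaussian geodesic. For concentrated data, we found the order of the loss and proved that the absolutely continuous formulation has no minimizer. We do not know whether singular mass also appears for almost all widely spread data, or whether $J_{\rm G}/J$ is bounded by a universal constant.

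## References

Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 43(2).

Bigot, J., Gouet, R., Klein, T. and López, A. (2017). Geodesic PCA in the Wasserstein space by convex PCA. *Ann. Inst. H. Poincaré Probab. Statist.*, 53(1).

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bonet, C., Cazelles, E., Drumetz, L. and Courty, N. (2026). Busemann functions in the Wasserstein space: Existence, closed-forms, and applications to slicing. *AISTATS*. arXiv:2510.04579.

Gelbrich, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.*, 147(1).

Huckemann, S., Hotz, T. and Munk, A. (2010). Intrinsic shape analysis: Geodesic PCA for Riemannian manifolds modulo isometric Lie group actions. *Statistica Sinica*, 20(1).

Karimi, A., Ripani, L. and Georgiou, T. T. (2021). Statistical learning in Wasserstein space. *IEEE Control Systems Letters*, 5(3).

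McCann, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.*, 128(1).

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93.

Müller, S. (1999). Variational models for microstructure and phase transitions. *Lecture Notes in Mathematics*, 1713. Springer.

Seguy, V. and Cuturi, M. (2015). Principal geodesic analysis for probability measures under the optimal transport metric. *NeurIPS*.

Vesseron, N., Cazelles, E., Le Brigant, A. and Klein, T. (2026). On the Wasserstein geodesic principal component analysis of probability measures. *ICLR*.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Wang, W., Slepčev, D., Basu, S., Ozolek, J. A. and Rohde, G. K. (2013). A linear optimal transportation framework for quantifying and visualizing variations in sets of images. *Int. J. Comput. Vis.*, 101(2).

Xu, P., Zhu, C., Kim, Y.-H. and Chen, X. (2026). Another look at Log-PCA for probability measures: A dynamical formulation and statistical convergence. arXiv:2606.17196.

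# Supplementary Materials

## A BACKGROUND

We collect the standard facts used in the proofs. The probability space is enlarged whenever couplings are glued.

**(A1) Optimal pairs** (Villani, 2009, Chapters 5 and 9). A square-integrable pair is optimal if and only if $X_1\in\partial\phi(X_0)$ almost surely for a proper lower semicontinuous convex function $\phi$. If $X_0$ has a density, then $X_1=\nabla\phi(X_0)$. Weak limits of optimal pairs with bounded second moments are optimal.

**(A2) Alexandrov's theorem** (Villani, 2009, Theorem 14.25). At Lebesgue-almost every $x$ in the interior of the domain of $\phi$, there are $y=\nabla\phi(x)$ and $D\succeq0$ such that
$$\phi(z)=\phi(x)+\langle y,z-x\rangle+\tfrac12\langle D(z-x),z-x\rangle+o(|z-x|^2),$$
and $w=y+D(z-x)+o(|z-x|)$ uniformly in $w\in\partial\phi(z)$. By Sard's lemma for pointwise differentiable maps, $\nabla\phi$ sends the set of such points with $\det D=0$ to a Lebesgue-null set.

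**(A3) Proximal maps** (Moreau, 1965). The maps $(\mathrm{Id}+\partial\phi)^{-1}$ are exactly the 1-Lipschitz gradients of convex functions.

**(A4) Smooth velocities.** Let $v$ be a smooth gradient field and $u_-<u_+$, with $\max|u_\pm|\cdot\sup\|\nabla v\|_{\rm op}<1$. For any square-integrable $Z$, the curve $u\mapsto\mathrm{Law}(Z+uv(Z))$ on $[u_-,u_+]$ is a geodesic. Indeed, $(\mathrm{Id}+u_+v)\circ(\mathrm{Id}+u_-v)^{-1}$ has the symmetric positive definite Jacobian $(I+u_+\nabla v)(I+u_-\nabla v)^{-1}$, so it is the gradient of a convex function.

**(A5) Gaussians near the identity.** If $\Sigma,\Sigma'=I+O(\delta)$, expanding $A\Sigma A=\Sigma'$ gives $A=I+\Sigma'^{1/2}-\Sigma^{1/2}+O(\delta^2)$. Hence the distance between the centered Gaussians is $|\Sigma'^{1/2}-\Sigma^{1/2}|+O(\delta^2)$. It is also at most $|\Sigma'^{1/2}-\Sigma^{1/2}|=O(|\Sigma'-\Sigma|)$.

For a centered measure $\alpha$ with invertible covariance, let $\tilde\alpha$ be the centered Gaussian with the same covariance, and $\varepsilon(\alpha)=\mathrm W_2(\alpha,\tilde\alpha)$. The next lemma keeps track of the remainder in the inequality of Gelbrich (1990).

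**Lemma 1.** *Let $\alpha,\beta$ be two such measures, $(X,Y)$ an optimal pair for them, and $A$ the OT matrix from $\tilde\alpha$ to $\tilde\beta$. Set $\eta=\|A^{1/2}X-A^{-1/2}Y\|$. Then*
$$\mathrm W_2^2(\alpha,\beta)=\mathrm W_2^2(\tilde\alpha,\tilde\beta)+\eta^2,\qquad\eta\le\|A\|_{\rm op}^{1/2}\varepsilon(\alpha)+\|A^{-1}\|_{\rm op}^{1/2}\varepsilon(\beta).$$
*If $\beta$ is Gaussian, then also $\eta^2\ge\lambda_{\min}(A)\,\varepsilon(\alpha)^2$.*

*Proof.* Let $\Sigma$ be the covariance of $\alpha$. For any coupling of $\alpha$ and $\beta$,
$$\|A^{1/2}X-A^{-1/2}Y\|^2=2\,\mathrm{Tr}(A\Sigma)-2\,\mathbb E\langle X,Y\rangle=\|X-Y\|^2-\mathrm W_2^2(\tilde\alpha,\tilde\beta).$$
This proves the identity, and shows that $\eta=\mathrm W_2(A^{1/2}_\#\alpha,A^{-1/2}_\#\beta)$. The upper bound is the triangle inequality through $A^{1/2}_\#\tilde\alpha=A^{-1/2}_\#\tilde\beta$. If $\beta$ is Gaussian, then $A^{-1}Y\sim\tilde\alpha$, which gives the lower bound. ∎

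## B PROOFS

### B.1 Proofs of Section 2

#### B.1.1 Proof of Proposition 1

Take a minimizing sequence of trimmed geodesics. Their endpoints are at bounded distance from the data, so the pairs have bounded second moments. Along a subsequence, the pairs converge in law and the projection times converge. The limit is an optimal pair by (A1), and it attains $J$ by weak lower semicontinuity of $\mathrm W_2$.

Next, let $X_1\in\partial\phi(X_0)$, $M=X_0+X_1$ and $\pi=(\mathrm{Id}+\partial\phi)^{-1}$, so that $X_0=\pi(M)$. For $0<h<1/2$, put $\pi_h=(1-2h)\pi+h\,\mathrm{Id}$ and $M_h=M+hZ$, with $Z$ an independent standard Gaussian. By (A3) and (A1), the pair $(\pi_h(M_h),M_h-\pi_h(M_h))$ is optimal. Each map $(1-t)\pi_h+t(\mathrm{Id}-\pi_h)$ is Lipschitz and strongly monotone, hence bi-Lipschitz, so this geodesic is absolutely continuous. The pair converges to $(X_0,X_1)$ in $L^2$ as $h\to0$, which gives $J_{\rm ac}=J$.

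Finally, take a minimizing sequence of trimmed Gaussian geodesics. Each endpoint is within $\sqrt{nF(\mu)}$ of some $\nu_i$. In any direction, the standard deviations of two measures differ by at most their Wasserstein distance. Under the stated condition, the endpoints therefore eventually stay in a compact set of nondegenerate Gaussians, on which $F$ is continuous. ∎

### B.2 Proofs of Section 3

#### B.2.1 Proof of Proposition 2

Let $X_1\in\partial\phi(X_0)$, and let $f$ be the density of the absolutely continuous part of $\mu_0$. Define
$$p(x)=\mathbb E\Big[\frac1n\sum_i(1-t_i)r_i\,\Big|\,X_0=x\Big],\qquad q(x)=\mathbb E\Big[\frac1n\sum_it_ir_i\,\Big|\,X_0=x\Big],$$
and the finite measure $\lambda(\cdot)=\mathbb E\big[(1+\sum_i|r_i|)\mathbf 1_{X_0\in\cdot}\big]$. Write $\mathcal B_h$ for the open ball of radius $h$ around $x$.

**The regular set.** Let $\mathcal R_0$ be the set of points $x$ such that:

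- $f(x)>0$ and (A2) holds at $x$;
- $x$ is a Lebesgue point of $fp$ and $fq$;
- $\lambda(\mathcal B_h)=O(h^d)$, and the singular part of $\lambda$ gives mass $o(h^d)$ to $\mathcal B_h$.

The boundary of the domain of $\phi$ is Lebesgue-null. Thus (A2) and Lebesgue's differentiation theorem give $\mu_0(\mathcal R_0^c)\le\mathrm{sing}(\mu_0)$. On $\{X_0\in\mathcal R_0\}$, we have $X_1=\nabla\phi(X_0)$. Let $\mathcal R=\{x\in\mathcal R_0:\det D>0\}$. The last part of (A2) gives $\mu_0(\mathcal R_0\setminus\mathcal R)\le\mathrm{sing}(\mu_1)$. It remains to show that $p(x)=q(x)=0$ for each $x\in\mathcal R$.

**Collapsing a ball.** Let $y=\nabla\phi(x)$ and $a_h,b_h=O(h)$. On the event $\{X_0\in\mathcal B_h\}$, replace $(X_0,X_1)$ by the constant $(x+a_h,y+b_h)$. On this event, the two displacements are
$$a_h-(X_0-x)\qquad\text{and}\qquad b_h-D(X_0-x)+o(h),$$
uniformly. The quadratic term in (3) is $O(h^{d+2})$. Since $\int_{\mathcal B_h}(z-x)\,\mathrm dz=0$, the definition of $\mathcal R_0$ shows that the linear term in (3) is
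$$-2f(x)\,\mathrm{vol}(\mathcal B_h)\big(\langle p(x),a_h\rangle+\langle q(x),b_h\rangle\big)+o(h^{d+1}).$$
If the new pair is optimal for all small $h$, minimality of $\mu$ thus gives
$$\langle p(x),a_h\rangle+\langle q(x),b_h\rangle\le o(h).\tag{8}$$

**Two admissible choices.** Let $\beta=\lambda_{\min}(D)/4$ and $\psi(z)=\phi(z)-\phi(x)-\langle y,z-x\rangle$. For small $h$, we have $\psi\ge\beta h^2$ on $\partial\mathcal B_h$. By convexity, $\psi(z)\ge\beta h|z-x|$ outside $\mathcal B_h$. For a unit vector $e$, consider the affine function
$$L(z)=\phi(x)+\big\langle y+\tfrac\beta2he,\ z-x\big\rangle+\tfrac\beta2h^2.$$
Then $L\le\phi$ outside $\mathcal B_h$, and $L(x)>\phi(x)$. Hence $\phi'=\max(\phi,L)$ satisfies $\partial\phi(z)\subset\partial\phi'(z)$ outside $\mathcal B_h$, and $y+\frac\beta2he\in\partial\phi'(x)$. By (A1), the choice $a_h=0$, $b_h=\frac\beta2he$ gives an optimal pair. As $e$ is arbitrary, (8) yields $q(x)=0$.

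Now take $a_h=he$ and $y+b_h\in\partial\phi(x+he)$, so that $b_h=O(h)$ by (A2). The new pair stays in the graph of $\partial\phi$, and (8) yields $p(x)=0$. ∎

#### B.2.2 Proof of Corollary 1

The residuals are affine functions of $X_0$, so Proposition 2 gives
$$\sum_i(1-t_i)r_i=\sum_it_ir_i=0.\tag{9}$$
Put $H=A-I$ and $B_i=A_i-I$. The linear part of $r_i$ is $B_i(I+t_iH)$, so the first sum gives
$$\Big(\sum_it_i(1-t_i)B_i\Big)H=-\sum_i(1-t_i)B_i.$$
Two symmetric matrices with a symmetric product commute, which proves (6). ∎

#### B.2.3 Proof of Proposition 3

Let $\mathcal E=\mathbb R^d$, or $\mathcal E=\{0\}$ for centered data, and $N=\dim\mathcal E+d(d+1)/2$. The space of data has dimension $nN$.

Suppose that the data have a Gaussian principal geodesic, and trim it. If it is constant, all the data are equal to $\mu_0$, since otherwise the geodesic from $\mu_0$ to some $\nu_i$ would do better. Such data form a set of dimension $N<nN$, so we assume $V\ne0$. Up to finitely many relabelings, $t_1=0$ and $t_2=1$. Write
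$$X_0\sim\mathcal N(a,\Sigma),\qquad V=b+H(X_0-a),\qquad r_i=c_i+B_i(I+t_iH)(X_0-a),$$
with $H,B_i$ symmetric and $I+H\succ0$. By (9), $t\mapsto a+tb$ is the least-squares line through the points $(t_i,m_i)$. Hence $a,b,c_i\in\mathcal E$.

A Gaussian geodesic extends slightly beyond both endpoints, and this extension cannot lower the cost of a principal geodesic. Thus $t_i$ is a local minimizer of $t\mapsto\|Y_i-X_t\|^2$ on $\mathbb R$, that is,
$$\mathbb E\langle r_i,V\rangle=0.\tag{10}$$
Condition (10) defines a hyperplane in the $N$-dimensional space of $(c_i,B_i)$. Indeed, it fails for $r_i=V$, which corresponds to $(c_i,B_i)=(b,H(I+t_iH)^{-1})$.

Equation (9) expresses $r_1$ and $r_2$ in terms of the other residuals, and $\nu_i=\mathrm{Law}(X_{t_i}+r_i)$. The data are therefore polynomial functions of $(a,\Sigma,b,H)$ and $(t_i,c_i,B_i)_{i\ge3}$. Subject to (10), these parameters form a semialgebraic set of dimension
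$$2N+(n-2)\big(1+(N-1)\big)=nN.$$

We claim that (6) lowers this dimension. The parameters for which $H$ is a multiple of $I$, or $t_3\in\{0,1\}$, have lower dimension since $d\ge2$. Otherwise, fix the geodesic and the times, and choose a symmetric $B$ with $[H,B]\ne0$. Subtract from $(0,B)$ the multiple of $(b,H(I+t_3H)^{-1})$ that enforces (10) for $i=3$. This does not change the commutator with $H$. Using the result as $(c_3,B_3)$, and $(c_i,B_i)=0$ for $i>3$, violates (6). So (6) is a nontrivial linear condition on the residuals, which proves the claim.

Polynomial images and closures do not increase the dimension of a semialgebraic set (Bochnak et al., 1998, Section 2.8), and the result follows. ∎

### B.3 Proofs of Section 4

Constants in $O(\cdot)$ depend only on $(S_i)$, remainders involving random vectors are measured in $L^2$, and $\delta_0$ is taken small enough.

Call a geodesic *admissible* if it is centered, trimmed, and has cost at most that of the constant geodesic $\mathcal N(0,I)$, which is $O(\delta^2)$. Centering a geodesic preserves Gaussianity and extendability, and lowers its cost by at least $\frac1n\sum_i|\mathbb EX_{t_i}|^2$. Hence trimmed minimizers of $J$ and $J_{\rm G}$ are admissible, and it suffices to prove Proposition 4 for admissible geodesics.

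For an admissible geodesic, $\|V\|=O(\delta)$, and every $\mu_t$ is within $O(\delta)$ of $\mathcal N(0,I)$. All covariances and OT matrices are thus $I+O(\delta)$. Define
$$\varepsilon^2=\frac1n\sum_i\varepsilon(\mu_{t_i})^2=O(\delta^2).$$
Let $\Sigma$ be the covariance of $X_0$, and let $H$ minimize $\|V-HX_0\|$ over symmetric matrices. Set
$$\zeta=V-HX_0,\qquad\Omega=\mathbb E[\zeta X_0^\top],\qquad g_t=\mathcal N\big(0,(I+tH)\Sigma(I+tH)\big).$$
Then $H=O(\delta)$, so $g$ is a Gaussian geodesic. The normal equations for $H$ say that $\Omega$ is skew-symmetric. Lemma 1 applied to $(X_0,X_1)$ gives a symmetric $A$ with $\|X_1-AX_0\|=O(\varepsilon)$, hence $\|\zeta\|=O(\varepsilon)$.

#### B.3.1 Proof of Proposition 4

Put $\tau=\delta+1/T$. We first bound the rotational part $\Omega$ of the velocity.

**Lemma 2.** *If an admissible geodesic extends to $[0,T]$, then $|\Omega|=O(\sqrt\tau\,\varepsilon)$.*

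*Proof.* We may assume $\Omega\ne0$, and thus $\varepsilon>0$. For $Y\sim\mu_0$, we have $\mathbb E\langle HY,Y\rangle=\mathbb E\langle HX_0,X_0\rangle$, so
$$\mathbb E\langle HX_0,Y-X_0\rangle=-\tfrac12\,\mathbb E\langle H(Y-X_0),Y-X_0\rangle.$$
Subtracting this from (4) gives
$$\mathbb E\langle\zeta,Y-X_0\rangle\le C\tau\|Y-X_0\|^2.\tag{11}$$

Let $\theta=\varepsilon/\sqrt\tau=O(\sqrt\delta)$ and $R=\exp(\theta\,\Omega\Sigma^{-1}/|\Omega|)$. Since $\Omega$ is skew-symmetric, $R$ preserves $\tilde\mu_0=\mathcal N(0,\Sigma)$. Hence $\mathrm W_2(R_\#\mu_0,\mu_0)\le(1+\|R\|_{\rm op})\varepsilon(\mu_0)$, and there is $Y\sim\mu_0$ with $\|Y-RX_0\|=O(\varepsilon)$. For this $Y$, we have $\|Y-X_0\|=O(\theta+\varepsilon)$ and
$$\mathbb E\langle\zeta,Y-X_0\rangle\ge\langle\Omega,R-I\rangle-O(\varepsilon^2)\ge\tfrac12\theta|\Omega|-O(\varepsilon^2).$$
As $\tau\le2$, (11) gives $\theta|\Omega|=O(\varepsilon^2+\tau\theta^2)=O(\varepsilon^2)$. ∎

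Since $X_t=(I+tH)X_0+t\zeta$ and $\Omega^\top=-\Omega$,
$$\mathrm{Cov}(X_t)=(I+tH)\Sigma(I+tH)+t^2\big([\Omega,H]+\mathbb E[\zeta\zeta^\top]\big).\tag{12}$$
By (A5) and Lemma 2, $\mathrm W_2(\tilde\mu_t,g_t)=O(\delta\sqrt\tau\,\varepsilon+\varepsilon^2)$. Also $\mathrm W_2(g_{t_i},\nu_i)=O(\delta)$. Lemma 1 now gives
$$\begin{aligned}F(\mu)&\ge\frac1n\sum_i\mathrm W_2^2(\tilde\mu_{t_i},\nu_i)+\frac{\varepsilon^2}2\\&\ge\frac1n\sum_i\mathrm W_2^2(g_{t_i},\nu_i)+\frac{\varepsilon^2}2-O\big(\delta^2\sqrt\tau\,\varepsilon+\delta\varepsilon^2\big).\end{aligned}$$
By Young's inequality,
$$F(\mu)\ge\frac1n\sum_i\mathrm W_2^2(g_{t_i},\nu_i)+\frac{\varepsilon^2}4-C\tau\delta^4.\tag{13}$$
The first term on the right is at least $J_{\rm G}$, which proves the proposition. ∎

#### B.3.2 Proof of Proposition 5

The upper bound is Proposition 4 with $T=1$. For the two lower bounds, a contradiction argument reduces the claim to the following one. Along any sequence of data with $\delta\to0$ and $\Sigma_i^{1/2}=I+\delta S_i+o(\delta)$, and any choice of trimmed principal geodesics, both $\delta^{-4}(J_{\rm G}-J)$ and $\mathrm{sing}(\mu_0)+\mathrm{sing}(\mu_1)$ have a positive lower limit. We fix such a sequence of data.

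For an admissible geodesic, let $\bar t$ be the mean of the $t_i$, and put $u_i=(t_i-\bar t)/\sigma$. The real number $\sigma$ is chosen so that $\frac1n\sum_iu_i^2=1$ and $\sum_iu_is_i\ge0$. Define
$$\bar X=X_{\bar t},\qquad U=\sigma V,\qquad\bar r=\frac1n\sum_iu_ir_i,$$
so that $X_{t_i}=\bar X+u_iU$. The next two lemmas apply to any admissible geodesics with $F(\mu)\le J_{\rm G}$.

**Lemma 3.** *We have $u_i\to s_i$ and $\sigma H=\delta S+o(\delta)$. Moreover,*
$$U=\delta S\bar X+o(\delta),\qquad r_i=\delta E_i\bar X+o(\delta),\qquad\|\bar r\|=O(\delta^2).$$

*Proof.* By (13) with $T=1$,
$$\varepsilon=O(\delta^2),\qquad\frac1n\sum_i\mathrm W_2^2(g_{t_i},\nu_i)\le J_{\rm G}+O(\delta^4).\tag{14}$$
The Gaussian geodesic $s\mapsto\mathcal N(0,(I+\delta sS)^2)$ shows that $J_{\rm G}\le\frac{\delta^2}n\sum_i|E_i|^2+o(\delta^2)$. Write $\Sigma^{1/2}=I+\delta P$. By (A5) and (14),
$$\sum_i|S_i-P-t_iH/\delta|^2\le\sum_i|E_i|^2+o(1).$$
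Since the leading eigenvalue is simple, $(s_iS)_i$ is the unique best approximation of $(S_i)_i$ by collinear points. The matrices $P$ and $H/\delta$ are bounded, so compactness gives $P+t_iH/\delta\to s_iS$. Subtracting the mean over $i$ gives $u_i\,\sigma H/\delta\to s_iS$. Our normalization then implies $u_i\to s_i$ and $\sigma H/\delta\to S$. The expansion of $U$ follows from $\|\zeta\|=O(\delta^2)$.

Let $A_i$ be the OT matrix from $\tilde\mu_{t_i}$ to $\nu_i$. By (12) and (A5), $A_i=I+\delta E_i+o(\delta)$. By Lemma 1, $Y_i=A_iX_{t_i}+O(\varepsilon)$. Thus
$$r_i=(A_i-I)\bar X+O(\delta^2),$$
which gives the expansion of $r_i$. It also gives $\bar r=M\bar X+O(\delta^2)$, where $M=\frac1n\sum_iu_i(A_i-I)$ is symmetric and $O(\delta)$.

To bound $M$, write $g_{t_i}=\mathrm{Law}((I+u_iG)Z)$, with $Z\sim g_{\bar t}$ and $G=\sigma H(I+\bar tH)^{-1}$. By (12) and (A5), the OT matrix from $g_{t_i}$ to $\nu_i$ is $A_i+O(\delta^2)$. The corresponding residuals are thus $(A_i-I)Z+O(\delta^2)$. Replacing $G$ by $G+M$ gives another Gaussian geodesic by (A4). Expanding its cost as in (3), and using (14),
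$$J_{\rm G}\le J_{\rm G}+O(\delta^4)-\|MZ\|^2+O(\delta^2)\|MZ\|.$$
Hence $M=O(\delta^2)$. ∎

**Lemma 4.** *We have $\mathbb E[\bar r\bar X^\top-\bar X\bar r^\top]=\delta^2K+o(\delta^2)$.*

*Proof.* We first show that $C_i=\mathbb E[r_iY_i^\top]\Sigma_i^{-1}$ is symmetric. By (A1), $X_{t_i}=\nabla\phi_i(Y_i)$ with $\phi_i$ convex and finite on $\mathbb R^d$, hence locally Lipschitz. For a skew-symmetric $\Theta$, the flow $\exp(\theta\Theta\Sigma_i^{-1})$ preserves $\nu_i$ and each ellipsoid $\{y^\top\Sigma_i^{-1}y\le k\}$. Differentiating the integral of $\phi_i$ against $\nu_i$ on this ellipsoid along the flow, and letting $k\to\infty$, gives
$$\mathbb E\langle X_{t_i},\Theta\Sigma_i^{-1}Y_i\rangle=0.$$
So $\mathbb E[X_{t_i}Y_i^\top]\Sigma_i^{-1}=I-C_i$ is symmetric.

As $\bar X=Y_i-r_i-u_iU$,
$$\mathbb E[r_i\bar X^\top]=C_i\Sigma_i-\mathbb E[r_ir_i^\top]-u_i\,\mathbb E[r_iU^\top].$$
Lemma 3 gives $C_i=\delta E_i+o(\delta)$ and $\mathbb E[r_iU^\top]=\delta^2E_iS+o(\delta^2)$. Moreover, $\Sigma_i=I+2\delta S_i+o(\delta)$. Subtracting the transpose, we obtain
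$$\begin{aligned}\mathbb E[r_i\bar X^\top-\bar Xr_i^\top]&=2\delta^2[E_i,S_i]-\delta^2s_i[E_i,S]+o(\delta^2)\\&=\delta^2s_i[E_i,S]+o(\delta^2).\end{aligned}$$
It remains to multiply by $u_i$ and average over $i$. ∎

**Lower bound on the loss.** By Proposition 1, $J_{\rm G}$ is attained, and we take a trimmed Gaussian minimizer. Then $U=G\bar X$ with $G$ symmetric and $O(\delta)$, and all residuals are linear in $\bar X$.

Let $w=\frac1n\sum_i(I+u_iG)r_i$. Replacing $\bar X$ by $\bar X+hw$, with the same $G$ and small $h$, gives a Gaussian geodesic. By (3), its cost is at most $J_{\rm G}-2h\|w\|^2+O(h^2)$. Thus $w=0$.

By Lemma 4 and $K\ne0$, we have $\|\bar r\|\ge c\delta^2$. Since $\bar r$ is linear in a Gaussian vector, there is a coordinate vector $e$ such that $\ell=\langle e,\bar r\rangle$ satisfies $\mathbb E|\ell|\ge c'\delta^2$.

Fix $h>0$. By rounding one coordinate, define $Z=\bar X+\xi e$ with $|\xi|\le h$ and
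$$\langle e,Z\rangle\in2h\mathbb Z\ \text{ if }\ell\ge0,\qquad\langle e,Z\rangle\in h+2h\mathbb Z\ \text{ if }\ell<0.$$
Let $a=1/(2\pi\sqrt n)$, and consider the gradient field
$$v(z)=Gz+ah\cos\big(\pi\langle e,z\rangle/h\big)\,e.$$
We have $|u_i|\le\sqrt n$ and $\sup\|\nabla v\|_{\rm op}\le O(\delta)+\pi a<1/\sqrt n$. By (A4), the laws of $Z+u_iv(Z)$ lie on a geodesic. The displacements are almost surely
$$Z+u_iv(Z)-X_{t_i}=\xi(I+u_iG)e+u_iah\,\mathrm{sign}(\ell)\,e,$$
and have norm at most $3h$. The contribution of their first term to the linear part of (3) is $-2\,\mathbb E\langle w,\xi e\rangle=0$. Therefore
$$J\le J_{\rm G}-2ah\,\mathbb E|\ell|+9h^2.$$
Choosing $h=a\,\mathbb E|\ell|/9$ gives $J_{\rm G}-J\ge(ac')^2\delta^4/9$.

**Lower bound on the singular mass.** Now take a trimmed principal geodesic, and let $\mathcal R$ be given by Proposition 2. On $\{X_0\in\mathcal R\}$, the variable $\bar X$ is a function of $X_0$, and $\mathbb E[\bar r\,|\,X_0]=0$ because $u_i$ is affine in $t_i$. Lemmas 3 and 4 thus give
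$$c\delta^2\le\big|\mathbb E[\bar r\bar X^\top\mathbf 1_{X_0\notin\mathcal R}]\big|\le C\delta^2\,\|\bar X\mathbf 1_{X_0\notin\mathcal R}\|.$$
There is a standard Gaussian $Z$ with $\|\bar X-Z\|=O(\delta)$. By the Cauchy-Schwarz inequality,
$$\|\bar X\mathbf 1_{X_0\notin\mathcal R}\|\le(\mathbb E|Z|^4)^{1/4}\,\mu_0(\mathcal R^c)^{1/4}+O(\delta).$$
Hence $\mu_0(\mathcal R^c)$ has a positive lower limit, and so does $\mathrm{sing}(\mu_0)+\mathrm{sing}(\mu_1)$. ∎

#### B.3.3 Proof of Corollary 3

A geodesic attaining $J_{\rm ac}$ would be principal by Proposition 1. After trimming, it would contradict the second item of Proposition 5.

Next, let $C$ and $c$ be the constants of Propositions 4 and 5. Choose $\delta_0$ and $T_0$ such that $C(\delta_0+1/T_0)<c$. Then $J_{T_0}>J_{\rm G}-c\delta^4\ge J$. ∎

#### B.3.4 Genericity of $K\ne0$

The condition is open because $(s,S)$ depends continuously on $(S_i)$, up to a common sign, when the leading eigenvalue is simple.

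For density, first perturb $(S_i)$ so that the leading eigenvalue is simple. Small rotations of the space of symmetric matrices and of $\{s\in\mathbb R^n:\sum_is_i=0\}$ then ensure that $S$ is not a multiple of $I$, and that the $s_i$ take at least three values. Hence there is $\omega\in\mathbb R^n$ with $\sum_i\omega_i=\sum_i\omega_is_i=0$ and $\frac1n\sum_i\omega_is_i^2=1$. There is also a symmetric $B$ orthogonal to $S$ with $[B,S]\ne0$. For small $h$, replacing $S_i$ by $S_i+h\omega_iB$ leaves $(s,S)$ unchanged and adds $h[B,S]$ to $K$. ∎
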